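\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zo}{\mathbb{Z}_{\geq 0}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\title{A Short Stability Proof and a Corrected Rate for a Neuromorphic Controller of Scalar Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Petri, Scheres, Steur and Heemels on a scalar unstable linear plant controlled by two leaky integrate-and-fire neurons that start at rest. Under their condition on the firing threshold, one linear identity and one induction give a state bound that falls by a fixed amount per spike until it equals the spike amplitude. A dwell-time follows at once. This proves their dwell-time statement unchanged, and their stability estimate with the rate $\gamma$ replaced by $\gamma/\sqrt{\sigma}<1$, where $\sigma$ is their parameter for the size of the initial state. A correction is necessary, as the estimate with rate $\gamma$ is false in general. We determine exactly for which design parameters $(\rho,\sigma)$ it holds, and prove it in all those cases, which include every $\rho\in[1/24,1)$.
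\end{abstract}

\section{Introduction}

Neuromorphic controllers act on a plant through spikes of fixed size, so that all the control authority lies in their timing. An early example is the neuron servo of \cite{deweerth}. A standard model for the timing is the leaky integrate-and-fire neuron \cite[Chapter 4]{gerstner}, which filters its input and is reset at a threshold. Petri, Scheres, Steur and Heemels \cite{petri} modeled a pair of such neurons in feedback with a linear plant as a hybrid system \cite{goebel}. For a scalar unstable plant, \cite[Theorem 1]{petri} asserts a semi-global practical stability estimate, geometric in the number of spikes, and a dwell-time. The argument uses a quadratic Lyapunov function, a logarithmic bound on the time between spikes, and several cases for the size of the state.

Later work compares the spiking loop with an analog one and reaches higher-order and nonlinear plants \cite{emulation,eilers,eilers2}. The closest to this paper, and the simplest earlier treatment we know, is that of Eilers, Stapmanns, Dias and Pfister \cite{eilers}. They add to the plant state a combination of the membrane potentials, weighted so that the jumps cancel. For the loop of \cite{petri}, their Theorem 4 gives global practical exponential stability with the spike amplitude as ultimate bound. Its proof applies a comparison lemma up to the first sign change of the state, and then a second argument on the alternation of signs. Their estimate is in ordinary time, and their inter-event bound is stated for each neuron separately, whereas both assertions of \cite{petri} concern the joint spike count.

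Our first contribution is a shorter argument for this scalar loop, with neurons starting at rest and the threshold condition of \cite{petri}. We also combine the state with a membrane potential, but we choose the weight so that the \emph{flow} decouples. The combination then simply decays between spikes, and a one-line recursion bounds the state. No Lyapunov function, comparison lemma or upper bound on the time between spikes is needed, and sign changes require no separate treatment.

Our second contribution concerns the statement itself. \emph{Theorem 1 of \cite{petri} is false as printed, so we cannot prove it in that form.} Its convergence rate is too small for some admissible parameters, which to our knowledge has not been pointed out. We prove the theorem under its original hypotheses with only the rate changed. We also prove the printed estimate for exactly those pairs of design parameters for which it is true.

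Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:model} recalls the model and the statement of \cite{petri}. The results are in Section~\ref{sec:main}, a counterexample is in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix and use no earlier stability result.

\section{Preliminaries}\label{sec:prelim}

We write $\Zo$ for the non-negative integers and set $0^0:=1$. Solutions $q$ of hybrid systems and their domains $\dom q$ are understood as in \cite[Definitions 2.3 and 2.6]{goebel}. Thus $q(t,j)$ is the state at time $t$ after $j$ jumps. We let $t_0:=0$, denote by $t_j$ the time of the $j$-th jump, and call $\{t:(t,j)\in\dom q\}$ the $j$-th flow interval. A solution has \emph{dwell-time} $\tau>0$ if
\begin{equation}\label{eq:dwell}
j-i\leq \frac{t-s}{\tau}+1
\end{equation}
for all $(s,i),(t,j)\in\dom q$ with $s+i\leq t+j$. This holds whenever consecutive jumps are at least $\tau$ apart, because for $j>i$ we then have $t-s\geq t_j-t_{i+1}\geq(j-i-1)\tau$. Equation numbers of \cite{petri} refer to its arXiv version.

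\section{Neuromorphic controller and hybrid model}\label{sec:model}

Throughout, $a>0$ is the plant parameter, $\mu\geq0$ the leak, $\Delta>0$ the threshold and $\alpha>0$ the spike amplitude. The state $q=(x,\xi_1,\xi_2)\in\R^3$ consists of the plant state and two membrane potentials. While $\xi_1,\xi_2\leq\Delta$, it may flow according to
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot x&=ax,\\
\dot\xi_1&=-\mu\xi_1+\max\{0,x\},\\
\dot\xi_2&=-\mu\xi_2+\max\{0,-x\}.
\end{aligned}
\end{equation}
The possible jumps are
\begin{equation}\label{eq:jump}
\begin{aligned}
q^+&=(x-\alpha,\,0,\,\xi_2) &&\text{if }\xi_1\geq\Delta,\\
q^+&=(x+\alpha,\,\xi_1,\,0) &&\text{if }\xi_2\geq\Delta.
\end{aligned}
\end{equation}
This is system (9) of \cite{petri} with $A=a$ and $B=C=1$. The theorem stated there involves two design parameters,
\begin{equation}\label{eq:rhosigma}
\rho\in(0,1),\qquad \sigma\in\big[1-(1+\rho)^{-2},\,1\big),
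\end{equation}
and the constants
\[
\Psi:=\frac{(1+\rho)\alpha}{(1+\rho)^2-1},\qquad
\gamma:=\sqrt{1-(1-\sigma)(1+\rho)^2}.
\]
Note that $\gamma\in[0,1)$. The hypotheses of that theorem are as follows.

\begin{ass}\label{ass}
Condition \eqref{eq:rhosigma} holds, $\Delta\leq\rho\alpha/(a+\mu)$, and $q$ is a solution to \eqref{eq:flow}--\eqref{eq:jump} with $|x(0,0)|\leq\sigma\Psi$ and $\xi_1(0,0)=\xi_2(0,0)=0$.
\end{ass}

Under Assumption~\ref{ass}, \cite[Theorem 1]{petri} asserts that
\begin{equation}\label{eq:printed}
|x(t,j)|\leq\gamma^j|x(0,0)|+2\alpha\qquad\forall(t,j)\in\dom q,
\end{equation}
and that $q$ has dwell-time $\Delta/(\Psi+2\alpha)$.

\section{Main analysis}\label{sec:main}

Everything follows from the next theorem, which involves neither $\rho$ nor $\sigma$ and allows any initial plant state.

\begin{thm}\label{thm:main}
Suppose that $\delta:=\alpha-(a+\mu)\Delta>0$. Let $q$ be a solution to \eqref{eq:flow}--\eqref{eq:jump} with $\xi_1(0,0)=\xi_2(0,0)=0$, and let $r_0:=|x(0,0)|$. Then:
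\begin{enumerate}
\item[(i)] for all $(t,j)\in\dom q$,
\begin{equation}\label{eq:main}
|x(t,j)|\leq\alpha+\max\{0,\,r_0-(j+1)\delta\};
\end{equation}
\item[(ii)] $q$ has dwell-time $\Delta/(r_0+\alpha)$.
\end{enumerate}
\end{thm}

The reason is that the plant state grows by at most $(a+\mu)\Delta$ in magnitude while a neuron charges, however long this takes. The spike then moves it by $\alpha$ in the opposite direction, and $\delta$ is the difference. Assumption~\ref{ass} gives $\delta\geq(1-\rho)\alpha$, and Bernoulli's inequality turns the linear decrease in \eqref{eq:main} into a geometric one. This yields the theorem of \cite{petri} with a corrected rate.

\begin{cor}\label{cor}
Under Assumption~\ref{ass}, $\hat\gamma:=\gamma/\sqrt{\sigma}\in[0,1)$, and:
\begin{enumerate}
\item[(i)] $|x(t,j)|\leq\hat\gamma^{\,j}|x(0,0)|+2\alpha$ for all $(t,j)\in\dom q$;
\item[(ii)] $q$ has dwell-time $\Delta/(\Psi+2\alpha)$.
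\end{enumerate}
\end{cor}

The factor $\sqrt{\sigma}$ can be traced to one step in \cite{petri}. The last inequality of (40) there replaces $\sigma\Psi$ by $\Psi$ in a denominator, and so multiplies a positive upper bound by $\sigma<1$. Without that step, the calculation gives $\hat\gamma^2$ in place of $\gamma^2$. The following theorem, which is not needed for the two results above, settles when the printed rate is valid nonetheless.

\begin{thm}\label{thm:printed}
Fix $\alpha>0$ and $\rho,\sigma$ as in \eqref{eq:rhosigma}. Estimate \eqref{eq:printed} holds for all $a,\mu,\Delta$ and $q$ satisfying Assumption~\ref{ass} if and only if
\begin{equation}\label{eq:criterion}
(1-\gamma^j)\,\frac{\sigma\Psi}{\alpha}\leq 1+(j+1)(1-\rho)\qquad\forall j\in\Zo.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\rho\geq1/24$, then \eqref{eq:criterion} holds for every $\sigma$ in \eqref{eq:rhosigma};
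\item[(ii)] if $\rho\leq1/30$ and $\sigma=1-\frac12(1+\rho)^{-2}$, then for every $a>0$, $\mu\geq0$ and $\Delta\in(0,\rho\alpha/(a+\mu)]$, some solution satisfying Assumption~\ref{ass} violates \eqref{eq:printed}.
\end{enumerate}
\end{thm}

\begin{rem}
The proof of Theorem~\ref{thm:main} rests on the identity \eqref{eq:key} below. Its integrated form is already present as (34) in \cite{petri}, where it serves to bound the time between spikes. We use it to bound the state directly. The observation that only one neuron is charged at a time is also from \cite{petri}.
\end{rem}

\begin{rem}
Global validity and the ultimate bound $\alpha$ are due to \cite[Theorem 4]{eilers}. In our notation, that result reads $|x(t,j)|\leq r_0e^{-(\alpha/\Delta-a)t}+\alpha$ for $\Delta\leq\alpha/(a+\mu)$. Its auxiliary variable is $x-(\alpha/\Delta)(\xi_1-\xi_2)$, and ours has the weight $a+\mu$ in place of $\alpha/\Delta$. We do not recover their rate in ordinary time, nor their results for larger thresholds or other plants.
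\end{rem}

\section{Numerical example}\label{sec:example}

We first give a counterexample to \eqref{eq:printed} that can be checked by hand. Take
\[
a=\alpha=1,\quad\mu=0,\quad\rho=\Delta=0.01,\quad\sigma=1/4.
\]
Then $\sigma\Psi=1.01/0.0804>12$ and $\gamma^2=0.234925<1/4$. Assumption~\ref{ass} holds for the solution starting at $(12,0,0)$. Since $\dot x=\dot\xi_1$ along its first flow interval, neuron 1 fires at $x=12.01$, and so $x(t_1,1)=11.01$. However, \eqref{eq:printed} would give
\[
x(t_1,1)\leq12\gamma+2<8.
\]
For $j=1$, the bound \eqref{eq:main} equals $11.02$, which is attained just before the second spike.

Next, consider the data simulated in \cite[Section V]{petri}: $a=1$, $\alpha=\mu=0.5$, $\Delta=0.1$ and $x(0,0)=20$. Here the threshold condition forces $\rho\geq0.3$, hence $\Psi<1$, so Assumption~\ref{ass} fails. Theorem~\ref{thm:main} applies with $\delta=0.35$. It gives $|x(t,j)|\leq0.5$ for $j\geq57$, and the dwell-time $0.1/20.5\approx0.0049$. The smallest time between spikes reported in \cite{petri} is $0.005$.

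\section{Conclusions}\label{sec:concl}

For the scalar loop of \cite{petri} with neurons starting at rest and $(a+\mu)\Delta<\alpha$, practical stability and a dwell-time follow from one decaying linear combination of the states. The theorem of \cite{petri} holds after replacing $\gamma$ by $\gamma/\sqrt{\sigma}$, and it holds as printed precisely under \eqref{eq:criterion}. Our argument uses the fact that a scalar state keeps its sign between spikes. Higher-order plants call for other methods, such as those of \cite{emulation,eilers}.

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $r_j:=|x(t_j,j)|$. Suppose that the $j$-th flow interval starts with $\xi_1=\xi_2=0$, as it does for $j=0$. By the symmetry $(x,\xi_1,\xi_2)\mapsto(-x,\xi_2,\xi_1)$, we may assume $x(t_j,j)\geq0$. On this interval, $x\geq0$, $\xi_2=0$ and $0\leq\xi_1\leq\Delta$. The variable $w:=x-(a+\mu)\xi_1$ starts at $r_j$ and satisfies
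\begin{equation}\label{eq:key}
\dot w=ax-(a+\mu)(x-\mu\xi_1)=-\mu w,
\end{equation}
so $0\leq w\leq r_j$. Since $(a+\mu)\Delta=\alpha-\delta$, it follows that
\begin{equation}\label{eq:between}
|x(t,j)|\leq r_j+\alpha-\delta.
\end{equation}
If the interval ends with a jump, then neuron 1 fires with $\xi_1=\Delta$. The next interval thus starts with $\xi_1=\xi_2=0$ again, and
\begin{equation}\label{eq:return}
x^+=x-\alpha=w-\delta\in[-\delta,\,r_j-\delta].
\end{equation}
Hence $r_{j+1}\leq\max\{\delta,r_j-\delta\}$. By induction, the above applies to every flow interval and $r_j\leq\max\{\delta,r_0-j\delta\}$. Inserting this in \eqref{eq:between} proves (i).

Between consecutive jumps, one potential rises from $0$ to $\Delta$. Its derivative is at most $|x|$, and $|x|\leq r_0+\alpha$ by (i). The rise therefore takes at least $\Delta/(r_0+\alpha)$, which proves (ii).
\hfill$\blacksquare$

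\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
Let $R:=\sigma\Psi$. Theorem~\ref{thm:main} applies with $\delta\geq(1-\rho)\alpha$ and $r_0\leq R$. Item (ii) follows from $r_0+\alpha\leq\Psi+2\alpha$. By the definitions and \eqref{eq:rhosigma},
\[
\begin{aligned}
\hat\gamma^2&=(1+\rho)^2-\frac{(1+\rho)^2-1}{\sigma}\\
&=(1+\rho)\Big(1+\rho-\frac{\alpha}{R}\Big)\in[0,1),
\end{aligned}
\]
so $\hat\gamma\geq1+\rho-\alpha/R$. If $r_0\leq\alpha$, then \eqref{eq:main} gives $|x|\leq2\alpha$. Otherwise $R>\alpha$, and $(1-\hat\gamma)r_0\leq(1-\hat\gamma)R\leq\alpha-\rho R\leq\delta$. Bernoulli's inequality then gives
\[
r_0-j\delta\leq\big(1-j(1-\hat\gamma)\big)r_0\leq\hat\gamma^{\,j}r_0,
\]
and (i) follows from \eqref{eq:main}.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:printed}.}
Let $R:=\sigma\Psi$. If \eqref{eq:criterion} holds, then under Assumption~\ref{ass} we have $(1-\gamma^j)r_0\leq\alpha+(j+1)\delta$. Thus $r_0-(j+1)\delta\leq\gamma^jr_0+\alpha$, and \eqref{eq:main} implies \eqref{eq:printed}.

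For the converse, we first check that spikes do occur. After flowing for a time $s$ from $(r,0,0)$ with $r>0$, we have $(a+\mu)\xi_1=r(e^{as}-e^{-\mu s})$ by \eqref{eq:key}. This increases strictly and without bound, so a maximal solution jumps in finite time.

Now let \eqref{eq:criterion} fail at some $j$. Take $a=1$, $\mu=0$ and $\Delta=\rho\alpha$, so that $\delta=(1-\rho)\alpha$ and
\[
R-(j+1)\delta>\gamma^jR+\alpha>0.
\]
Consider the maximal solution from $(R,0,0)$. As $w$ is constant on flow intervals, \eqref{eq:return} gives $x(t_i,i)=R-i\delta>0$ for $i=0,\dots,j$. Just before the next jump,
\[
x(t_{j+1},j)=\alpha+R-(j+1)\delta>\gamma^jR+2\alpha,
\]
so \eqref{eq:printed} fails.

For items (i) and (ii), let $p:=\rho(1+\rho)(2+\rho)$. Expressing $\sigma$ in terms of $\gamma$ gives
\begin{equation}\label{eq:R}
\frac{R}{\alpha}=\frac{1}{1+\rho}+\frac{\gamma^2}{p}.
\end{equation}

(i) If $\rho\geq2/5$, then $3\rho-\rho^3\geq1$. This is equivalent to $\Psi/\alpha\leq2-\rho$, which implies \eqref{eq:criterion}. If $1/24\leq\rho\leq2/5$, then
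\[
(1-\rho)p=2\rho+\rho^2(1-2\rho-\rho^2)\geq\tfrac1{12}.
\]
By \eqref{eq:R}, it therefore suffices to show that $\gamma^2(1-\gamma^j)\leq(j+1)/12$. This is clear for $j=0$. For $j=1$, it follows from $\gamma^2(1-\gamma)\leq4/27$. For $j\geq2$, we use $\gamma^4(1-\gamma)\leq256/3125<1/12$ and Bernoulli's inequality to obtain
\[
\begin{aligned}
\gamma^2(1-\gamma^j)&=\gamma^2(1-\gamma^2)+\gamma^4(1-\gamma^{j-2})\\
&\leq\frac14+\frac{j-2}{12}=\frac{j+1}{12}.
\end{aligned}
\]

(ii) Here $\gamma^2=1/2$. The right-hand side of \eqref{eq:R} is then decreasing in $\rho$ and equals $15330/1891>8$ at $\rho=1/30$, so $R>8\alpha$. Along the maximal solution from $(R,0,0)$, flows increase a positive $x$ and each jump lowers it by $\alpha$. This solution thus jumps at least twice, and
\[
x(t_2,2)\geq R-2\alpha>\tfrac12R+2\alpha=\gamma^2R+2\alpha,
\]
which violates \eqref{eq:printed}.
\hfill$\blacksquare$

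\begin{thebibliography}{9}

\bibitem{deweerth}
S.~P. DeWeerth, L.~Nielsen, C.~A. Mead, and K.~J. {\AA}str{\"o}m, ``A simple neuron servo,'' \emph{IEEE Transactions on Neural Networks}, vol.~2, no.~2, pp.~248--251, 1991.

\bibitem{gerstner}
W.~Gerstner and W.~M. Kistler, \emph{Spiking Neuron Models: Single Neurons, Populations, Plasticity}. Cambridge University Press, 2002.

\bibitem{petri}
E.~Petri, K.~J.~A. Scheres, E.~Steur, and W.~P.~M.~H. Heemels, ``Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective,'' arXiv:2409.06353, 2024.

\bibitem{goebel}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{emulation}
E.~Petri, K.~J.~A. Scheres, E.~Steur, and W.~P.~M.~H. Heemels, ``Emulation-based neuromorphic control for the stabilization of LTI systems,'' arXiv:2511.11875, 2025.

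\bibitem{eilers}
L.~Eilers, J.~Stapmanns, C.~Dias, and J.-P. Pfister, ``On the stability of event-based control with neuronal dynamics,'' arXiv:2511.18015, 2025.

\bibitem{eilers2}
L.~Eilers and J.-P. Pfister, ``Stability analysis of nonlinear spiking control systems,'' arXiv:2612.27257, 2026.

\end{thebibliography}

\end{document}
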